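\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[onehalfspacing]{setspace}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\W}{\mathcal{W}}

\title{A Short Proof of Model Averaging \\ for High-Dimensional Synthetic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Motivated by its role in explaining why large donor pools can work well, we revisit the model-averaging theorem of Spiess, Imbens, and Venugopal.
    The theorem says that minimum-norm synthetic-control weights are a convex combination of the weights obtained by leaving out one control unit at a time.
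    Its original proof passes through a relaxed problem, Farkas' lemma, a transformed ridge problem, and a limit.
    We prove it, for arbitrary data, by adding two first-order conditions.
    The idea is to apply the synthetic-control criterion to the convex hull of the leave-one-out solutions.
    If this did not return the full solution, there would be a triangle with two angles of at least ninety degrees.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Motivated by the use of synthetic control \citep{abadie2010} with many control units, we give a short proof of a result that relates large donor pools to smaller ones.
\citet[Proposition~4]{spiess2023} show that the synthetic control built from a set of units is a weighted average of the synthetic controls that each omit one of those units.
The result places no condition on the data.
It is the main theoretical finding of their paper, and it supports their explanation of why imputation error can keep falling as control units are added.

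Two features make the result harder than its counterpart for linear regression.
First, the weights are constrained to be non-negative, so the usual least-squares formulas do not apply.
Second, many weight vectors may fit equally well, in which case the one of smallest norm is selected.
An identity between fitted values therefore need not carry over to the weights.

The original proof deals with these features in five steps.
The first two restate the estimator in terms of a relaxed problem without sign constraints.
The third uses Farkas' lemma and an auxiliary linear minimization to write the fitted values as a non-negative combination of leave-one-out fitted values.
The fourth adds a ridge penalty and transforms the data by a matrix square root, in order to pass from fitted values to weights.
The fifth removes the penalty along a convergent subsequence, using that the ridge solutions tend to the minimum-norm solution.

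We instead work with the weights throughout.
Among all averages of the leave-one-out solutions, we take the one that the synthetic-control criterion itself prefers.
If it differed from the full solution, the line through the two would reach, beyond the full solution, a point at which some unit has weight zero.
Two first-order conditions along line segments then give an inequality of the form $s\|Xa\|^2+\|Xb\|^2\leq 0$ with $s>0$, which says that all points involved fit equally well.
The norm must therefore decide among them, and the same two conditions give the contradiction $s\|a\|^2+\|b\|^2\leq 0$.
The argument needs no relaxed problem, theorem of the alternative, penalty, or limit.

The closest earlier work is the proof of \citet{spiess2023}, which is the only one for synthetic control that we know of.
We keep three of its ingredients: the immediate case of a zero weight, the vanishing of a cross term at an unconstrained optimum, and the idea of following a line from the full solution to a facet of the simplex and using optimality on that facet.
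Our contribution is the choice of that line, which allows one calculation to cover both the fit and the tie-breaking rule.
Testing membership in a convex hull through its nearest point is a classical device \citep[e.g.][]{wolfe1976}, and fitting a combination of fitted models is familiar from stacking \citep{wolpert1992,breiman1996}.
For linear regression, the corresponding identity appears in the work of \citet{derezinski2017} on volume sampling, and \citet{shen2023} obtain leave-one-covariate-out averaging from an omitted-variable formula.

Section~\ref{sec:OLS} records the linear-regression case, so that both model-averaging results of \citet{spiess2023} are covered.
Section~\ref{sec:Synth}, which does not depend on it, states the main result and illustrates the argument.
Section~\ref{sec:Conclusion} concludes, and Appendix~\ref{apx:Proofs} contains the complete proofs.

\section{Model Averaging for Linear Regression}
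\label{sec:OLS}

We begin with interpolating regression, where the averaging weights are explicit.

\subsection{Setup and Estimator}

Let $Y\in\R^n$, and let $X\in\R^{n\times k}$ have columns $X_1,\ldots,X_k$.
For $J\subseteq\{1,\ldots,k\}$, the matrix $X_J$ collects the columns in $J$.
Among the vectors $\beta\in\R^k$ that vanish outside $J$, let $\hat\beta^J$ be the minimizer of $\|X\beta-Y\|^2$ that has the smallest norm.
All norms in this note are Euclidean.

\begin{assumption}[Leave-one-out interpolation]
    \label{asm:Rank}
    We have $|J|>n$, and $X_{J\setminus\{j\}}$ has rank $n$ for every $j\in J$.
\end{assumption}

\subsection{Theoretical Properties}

The following is Proposition~1 of \citet{spiess2023}, together with their formula for the weights.

\begin{proposition}[Leave-one-out averaging for interpolating regression]
    \label{prop:OLS}
    Under Assumption~\ref{asm:Rank},
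    \begin{align*}
        \hat\beta^J&=\sum_{j\in J}\lambda_j\hat\beta^{J\setminus\{j\}}
        &&\text{with}&
        \lambda_j&=\frac{1-X_j'(X_JX_J')^{-1}X_j}{|J|-n},
    \end{align*}
    and the $\lambda_j$ are non-negative and sum to one.
\end{proposition}

Both \citet{derezinski2017} and, following a suggestion of Tengyuan Liang, \citet{spiess2023} verify this identity by expanding a rank-one update of a matrix inverse.
The appendix reads it off from a standard projection argument.
Dropping covariate $j$ moves the solution along the $j$-th column of the projection onto the null space of $X_J$, and these moves cancel on average because $\hat\beta^J$ is orthogonal to that null space.

\section{Model Averaging for Synthetic Control}
\label{sec:Synth}

We now turn to the main result, which requires neither a rank condition nor a perfect fit.

\subsection{Setup and Estimator}
\label{sec:SynthSetup}

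Let $y\in\R^T$ hold the pre-treatment outcomes of the target unit, and let the columns of $X\in\R^{T\times N}$ hold those of $N$ control units.
The loss, and the feasible weights for a non-empty donor pool $J\subseteq\{1,\ldots,N\}$, are
\begin{align*}
    L(w)&=\|Xw-y\|^2,
    &
    \W^J&=\Big\{w\in[0,1]^N;\ \sum_{i=1}^N w_i=1,\ w_i=0\text{ for all }i\notin J\Big\}.
\end{align*}
Call a point \emph{best} in a set $C\subseteq\R^N$ if it minimizes $L$ over $C$ and has the smallest norm among all such minimizers.
A non-empty compact convex set has exactly one best point, since the minimizers of $L$ again form such a set and the squared norm is strictly convex.
By definition, a point that is best in $C$ is also best in every subset of $C$ that contains it.
The minimum-norm synthetic-control estimator $\hat w^J$ is the best point of $\W^J$.

\subsection{Theoretical Properties and Graphical Illustration}

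The following is Proposition~4 of \citet{spiess2023}.

\begin{proposition}[Leave-one-out averaging for synthetic control]
    \label{prop:SC}
    Let $X$ and $y$ be arbitrary, and let $|J|>1$. Then
    \begin{align*}
        \hat w^J&=\sum_{j\in J}\hat\lambda_j\hat w^{J\setminus\{j\}}
        &&\text{for some}&
        \hat\lambda&\in[0,1]^J\text{ with }\sum_{j\in J}\hat\lambda_j=1.
    \end{align*}
\end{proposition}

In words, the full solution lies in the convex hull $C$ of the leave-one-out solutions.
The version with a ridge penalty $\eta>0$ is a special case, since appending the rows of $\sqrt{\eta}\,\I$ to $X$ and $N$ zeros to $y$ turns the loss into $L(w)+\eta\|w\|^2$.

\begin{figure}[ht]
    \centering
    \begin{tikzpicture}[scale=1.15]
        \fill[orange!20] (1.6,0) -- (3.2,0) -- (4.4,2.1) -- cycle;
        \draw (0,0) -- (3.5,4.5) -- (7,0);
        \draw[very thick] (0,0) -- (7,0);
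        \node[below] at (6,0) {$\W^{J\setminus\{j\}}$};
        \node at (3.5,3.6) {$\W^J$};
        \draw (1.6,0) -- (4.4,2.1) -- (3.2,0);
        \draw[densely dashed] (3.2,1.2) -- (3.2,0);
        \draw (3.0,0) -- (3.0,0.2) -- (3.2,0.2);
        \draw[->,very thick] (4.4,2.1) -- (3.8,1.05);
        \draw[fill] (3.2,1.2) circle (0.05) node[above left] {$w$};
        \draw[fill] (4.4,2.1) circle (0.05) node[above] {$w+a$};
        \draw[fill] (3.2,0) circle (0.05) node[below] {$w+b$};
        \draw[fill] (1.6,0) circle (0.05) node[below] {$w-sa$};
    \end{tikzpicture}
    \caption{An average $w+a$ that differs from the full solution $w$ can be improved by moving it toward the leave-one-out solution $w+b=\hat w^{J\setminus\{j\}}$.}
    \label{fig:Triangle}
\end{figure}

Figure~\ref{fig:Triangle} shows the argument when $w=\hat w^J$ gives positive weight to all units in $J$ and distinct weights have distinct fitted values.
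If we measure distance between fitted values, ``best'' then means ``closest to $w$.''
Suppose that the closest point of $C$ is $w+a\neq w$.
The ray from $w+a$ through $w$ leaves the simplex at a point $w-sa$ of some facet $\W^{J\setminus\{j\}}$, and the closest point $w+b$ of that facet belongs to $C$.
Because $w+b$ is closest in the facet, the shaded triangle has an angle of at least ninety degrees at $w+b$.
Because $w+a$ is closest in $C$, it would need another such angle at $w+a$.
The proof in the appendix writes these two conditions as inequalities, in a form that also covers ties and degenerate triangles.

\section{Conclusion}
\label{sec:Conclusion}

Model averaging for synthetic control reduces to a statement about four points in a plane, whatever the number of control units and periods.
The loss and the tie-breaking criterion are both quadratic, so one calculation serves for both.
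This shortens the deterministic part of the analysis of \citet{spiess2023}.
Their bound on average imputation risk also requires a condition on the distribution of the data, which we do not address.

\appendix

\section{Proofs}
\label{apx:Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:OLS}]
    Discard the coordinates outside $J$ and write $\beta=\hat\beta^J$.
    Let $M=\I-X_J'(X_JX_J')^{-1}X_J$, with columns $m_j$, be the orthogonal projection onto the null space $K$ of $X_J$.
    Its diagonal entries $M_{jj}=\|m_j\|^2$ sum to $\dim K=|J|-n$, so the $\lambda_j=M_{jj}/(|J|-n)$ are non-negative and sum to one.

    The interpolating vectors form the set $\beta+K$, in which $\beta$ is shortest, so $\beta\perp K$.
    Hence $\hat\beta^{J\setminus\{j\}}-\beta$ is the shortest $h\in K$ with $h_j=-\beta_j$.
    On $K$ this constraint reads $m_j'h=-\beta_j$, and $m_j\in K$, so the shortest solution is a multiple of $m_j$.
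    It follows that $M_{jj}(\hat\beta^{J\setminus\{j\}}-\beta)=-\beta_jm_j$.
    Summing over $j\in J$ gives $\sum_{j\in J}M_{jj}(\hat\beta^{J\setminus\{j\}}-\beta)=-M\beta=\0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:SC}]
    Write $w=\hat w^J$.
    If $w_j=0$ for some $j\in J$, then $w$ is also best in $\W^{J\setminus\{j\}}$, so $w=\hat w^{J\setminus\{j\}}$ and we are done.
    Assume therefore that $w_j>0$ for all $j\in J$.

    Let $w+a$ be the best point of the convex hull $C$ of the $\hat w^{J\setminus\{j\}}$, $j\in J$.
    It suffices to show that $a=\0$, so suppose otherwise.
    The entries of $a$ sum to zero and vanish outside $J$.
    Hence $s=\min\{w_i/a_i;\ a_i>0\}$ exists and is positive, and $w-sa\in\W^{J\setminus\{j\}}$ for an index $j$ that attains the minimum.
    Write $\hat w^{J\setminus\{j\}}=w+b$, and let $H$ be the span of $a$ and $b$. Then
    \begin{enumerate}
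        \item[(i)] $w$ is best in a small neighborhood of $w$ in $w+H$, since such a neighborhood lies in $\W^J$;
        \item[(ii)] $w+a$ is best on the segment from $w+a$ to $w+b$, since this segment lies in $C$;
        \item[(iii)] $w+b$ is best on the segment from $w+b$ to $w-sa$, since this segment lies in $\W^{J\setminus\{j\}}$.
    \end{enumerate}
    By (i), the term of $L(w+h)$ that is linear in $h$ vanishes on $H$, so $L(w+h)=L(w)+\|Xh\|^2$ for all $h\in H$.
    By (ii) and (iii), the derivative of $L$ along each segment is non-negative at its starting point:
    \begin{align}
        \label{eqn:Angles}
        (Xa)'(Xb-Xa)&\geq 0,
        &
        (Xb)'(-sXa-Xb)&\geq 0.
    \end{align}
    Adding $s$ times the first inequality to the second gives $s\|Xa\|^2+\|Xb\|^2\leq 0$, so $Xa=Xb=\0$.

    Thus $L$ is constant on $w+H$, and ``best'' in (i)--(iii) means ``of smallest norm.''
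    Now (i) gives $\|w+h\|^2=\|w\|^2+\|h\|^2$ for all $h\in H$, and (ii) and (iii) give \eqref{eqn:Angles} with the identity matrix in place of $X$.
    The same sum yields $s\|a\|^2+\|b\|^2\leq 0$, which contradicts $a\neq\0$.
\end{proof}

\end{document}
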